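# Sharpness Concentration in Deep Nonlinear Networks with Saturating Losses or Clipped Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with step size $\eta$ often stops at a minimum whose sharpness lies just below $2/\eta$. We prove this for two families of deep nonlinear networks on finite datasets, starting arbitrarily far above the stability threshold. We assume that the loss saturates (Huber, log-cosh), or that the square loss is trained with gradient clipping.

The first family consists of analytic weight-normalized architectures of any width and depth, with a large centered output scale and a stable linear shortcut that can fit the data. The second consists of randomly initialized tanh networks on pairwise non-parallel inputs, with a wide last hidden layer, much wider lower layers, and $\eta<2$. In both, training reaches zero loss (with high probability in the second). For almost every step size and initialization, the final sharpness is $\min\{S_0,2/\eta\}+O(\varepsilon)$. Here $S_0$ is the initial kernel sharpness and $\varepsilon$ is the inverse scale or the inverse square root of the last hidden width. For log-cosh loss above the threshold, the gap is $O(\varepsilon^2)$. The proof needs no eigenvalue gap and no description of the oscillation, which may be chaotic.

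## 1 Introduction

Cohen et al. (2021) observed that full-batch gradient descent (GD) on neural networks operates at the edge of stability (EoS), where the top Hessian eigenvalue is near $2/\eta$. Zhu et al. (2023) isolated two properties of the endpoint. *Sharpness concentration* says that many initializations end just below $2/\eta$. *Sharpness adaptivity* says that one initialization does so for many step sizes. They proved both locally for $\frac14(1-x^2y^2)^2$, where a cubic term pulls the iterates onto a parabola. They asked where this term comes from in general networks, and how a global analysis could get past chaos.

Three difficulties separate such an example from a network trained on data. Many eigenvalues can be unstable at once. The oscillation need not have period two. Finally, the tangent kernel must change by a constant factor, so lazy-training theory does not keep it invertible. We overcome these difficulties when the error signal saturates.

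### 1.1 Our Results

Let $S_0$ be the top eigenvalue of the initial tangent kernel divided by the number of samples, and let $S_\infty$ be the final sharpness.

**Theorem 1.1 (Sharpness Concentration, Informal).** *Train with Huber loss, log-cosh loss, or clipped square loss. Consider either of the following models.*

1. *An analytic weight-normalized network of any width and depth, with centered output and large scale $1/\varepsilon$. It has a linear shortcut that can fit the data and is stable at step size $\eta$.*
2. *A randomly initialized tanh network of any depth on pairwise non-parallel inputs, with $\eta<2$. Its last hidden width is $1/\varepsilon^2$ and its lower layers are sufficiently wide.*

*For small $\varepsilon$, training converges to zero loss, with high probability in case 2. For almost every step size and initialization,*
$$S_\infty\le 2/\eta,\qquad S_\infty=\min\{S_0,2/\eta\}+O(\varepsilon).$$
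*For log-cosh loss with $\eta S_0-2$ bounded below by a positive constant, the error is $O(\varepsilon^2)$.*

**Corollary 1.1 (Sharpness Adaptivity, Informal).** *In these settings, one typical initialization satisfies this law for almost all step sizes in any fixed compact admissible range.*

The product $\eta S_0$ may be any constant, and all layers are trained with the same step size.

Section 3 gives the mechanism, which does not depend on the architecture. We measure time by the accumulated squared error signal. In that clock the parabola of Zhu et al. survives as a one-sided barrier, in any dimension. Section 4 verifies the hypotheses for the two families. For tanh networks the main task is to keep the kernel invertible while the features move. Section 5 states what remains open.

### 1.2 Related Works

**Minimalist models.** Ahn et al. (2023) proved concentration for $\ell(xy)$ with convex, even, Lipschitz $\ell$. Our loss condition is modeled on theirs and on the subquadratic landscapes of Ma et al. (2022). Song and Yun (2023) treated two-layer linear networks and single nonlinear neurons on one data point. Kreisler et al. (2023) studied deep scalar networks, and Gan (2026a) studied a wider class of losses $\ell(xy)$.

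**General models.** MacDonald et al. (2025), MacDonald and Vidal (2026) and Gan (2026b) analyze a single flipping mode near a minimum. Damian et al. (2023) derive self-stabilization from assumptions along the trajectory. Litman (2026) shows that weighted averages of the curvature along the steps approach $2/\eta$. Arora et al. (2022) and Lyu et al. (2022) derive sharpness-reducing flows near a manifold of minima. To our knowledge, no earlier result determines the final sharpness of a deep nonlinear network on many samples from far above the threshold.

**Ideas we use.** Scale-invariant weights tune their own step size through norm growth (Arora et al., 2019). Weight norms serve as Lyapunov functions in the catapult phase (Lewkowycz et al., 2020; Meltzer et al., 2023). The centered output scaling is that of Chizat et al. (2019). Avoidance of unstable fixed points follows Lee et al. (2016) and Ahn et al. (2022). The area term in Appendix C is familiar from the averaging of oscillatory controls and from rough paths.

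## 2 Preliminaries and Notations

### 2.1 Gradient Descent with a Saturating Error Signal

There are $N$ samples with labels $y\in\mathbb R^N$. The outputs $f(\theta)\in\mathbb R^N$ are analytic on an open parameter set. Write
$$J=Df,\qquad r=f-y,\qquad \mathcal L=\frac1N\sum_i\ell(r_i).$$
Vector norms are Euclidean, and matrix norms are operator norms unless marked otherwise.

**Condition 2.1 (Saturation).** One of the following holds, with fixed $B>0$.

- **(S)** We run GD on $\mathcal L$, where $\ell(0)=0$. The derivative $\psi=\ell'$ is continuous, is $C^1$ near $0$ with $\psi'(0)=1$, and for some $c_0>0$ satisfies
$$c_0\min\{|r|,1\}\le \operatorname{sign}(r)\psi(r)\le\min\{|r|,B\}.$$
At each point, $\psi$ equals one of finitely many analytic functions on $\mathbb R$.
- **(C)** The loss is $\ell(r)=r^2/2$, and the update is $\theta\mapsto\theta-\eta\min\{1,B/\|\nabla\mathcal L\|\}\nabla \mathcal L$.

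We say that the loss *has a cubic term* if (S) holds and $|r|\ge|\psi(r)|+c_1|\psi(r)|^3$ for some $c_1>0$.

Huber loss satisfies (S). The losses $\log\cosh r$ and $\sqrt{1+r^2}-1$ have cubic terms, with $c_1=1/3$ and $c_1=1/2$.

Put $h=\eta/N$. Both rules take the form
$$\theta_{t+1}=\theta_t-hJ_t^\top u_t, \tag{1}$$
where $u=\psi(r)$ coordinatewise in (S), and $u=\min\{1,B/\|\nabla\mathcal L\|\}\,r$ in (C). At a zero-loss point the sharpness $\lambda_{\max}(\nabla^2\mathcal L)$ equals $\lambda_{\max}(JJ^\top)/N$. We define $S_0=\lambda_{\max}(J_0J_0^\top)/N$.

### 2.2 Regular Regions and Reparameterization

**Definition 1 (Regular Region).** A closed set $\Omega$ in the domain of $f$ is *$(\lambda,\Lambda,\varepsilon)$-regular* if, for all $\theta,\theta'\in\Omega$,
$$\lambda I\preceq J(\theta)J(\theta)^\top\preceq\Lambda I,\qquad \|J(\theta')-J(\theta)\|\le\Lambda\varepsilon\|\theta'-\theta\|,$$
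$$|f(\theta')-f(\theta)-J(\theta)(\theta'-\theta)|\le\Lambda\varepsilon\|\theta'-\theta\|^2 .$$

Fix $\delta>0$ and a range $\eta\in[\eta_1,\eta_2]\subset(0,\infty)$. Constants $c,C$, including those in $O(\cdot)$, may depend on these, on $N,y,\lambda,\Lambda$, on the training rule, and on a bound for $|r_0|$. They never depend on $\varepsilon$, on time, or on the number of parameters. We always take $\varepsilon$ small in terms of them.

On a regular region,
$$|u|^2\le\langle u,r\rangle,\qquad |u||r|\le C_\ell\langle u,r\rangle,\qquad c\min\{|r|,1\}\le|u|\le C. \tag{2}$$
In (S), the largest coordinate of $r$ shows that $C_\ell=N\max\{1,B\}/c_0$ works. In (C), $C_\ell=1$. In particular $C_\ell$ does not depend on $\lambda$.

**Definition 2 (Reparameterization).** Set
$$A_t=hJ_tJ_t^\top,\qquad p_t=A_t^{-1}r_t,\qquad V_t=\langle r_t,p_t\rangle,\qquad \Gamma_{s,t}=\sum_{s\le k<t}|u_k|^2 .$$

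The stability threshold is $\lambda_{\max}(A)=2$. The quantity $V_t$ measures the squared amplitude of the oscillation, and $\Gamma$ is our clock.

## 3 Dynamics of Gradient Descent in a Regular Region

### 3.1 Approximating 1-Step and Multi-Step Updates

**Lemma 1.** *Assume Condition 2.1, and let $\theta_0,\dots,\theta_T$ lie in a regular region. Then $|r_t|\le C$ and $|u_t|\le|r_t|\le C|u_t|$ for $t\le T$. For $t<T$,*
$$p_{t+1}=p_t-u_t+\zeta_t,\qquad|\zeta_t|\le C\varepsilon|u_t|^2, \tag{3}$$
$$V_{t+1}-V_t=-2\langle u_t,r_t\rangle+u_t^\top A_tu_t+O(\varepsilon|u_t|^3). \tag{4}$$
*For $s\le t\le T$,*
$$\Big|\sum_{s\le k<t}u_k\Big|+\|\theta_t-\theta_s\|+\varepsilon^{-1}\|A_t-A_s\|\le C\big(|u_s|+|u_t|+\varepsilon\Gamma_{s,t}\big). \tag{5}$$

One step can change the kernel by order $\varepsilon$. By (5), these changes cancel up to a drift of order $\varepsilon^2$ per unit of $\Gamma$. This cancellation needs no periodicity.

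### 3.2 Convergence on EoS

**Theorem 3.1 (Sharpness Concentration).** *Assume Condition 2.1. Suppose all iterates lie in a $(\lambda,\Lambda,\varepsilon)$-regular region, $\varepsilon$ is small, and $\Gamma_{0,\infty}<\infty$. Then $\theta_t$ converges to a zero-loss point $\theta_\infty$. If its sharpness satisfies $S_\infty\le2/\eta$, then:*

- **(a)** $|S_\infty-\min\{S_0,2/\eta\}|\le C\varepsilon$.
- **(b)** *If $\eta S_0\ge2+\delta$, then $\|\theta_\infty-\theta_0\|\ge c/\varepsilon$ and $\sum_t\mathcal L(\theta_t)\ge c/\varepsilon^2$.*
- **(c)** *If $\eta S_0\ge2+\delta$ and the loss has a cubic term, then $2/\eta-S_\infty\le C\varepsilon^2$.*

The hypothesis $S_\infty\le 2/\eta$ holds almost surely.

**Lemma 2.** *Under Condition 2.1, for every $\eta$ outside a countable set, the initializations that converge to a zero-loss point of sharpness greater than $2/\eta$ form a Lebesgue null set.*

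The proofs are in Appendix A. The idea of Theorem 3.1 is to look backward from the limit. Let $g=2-\eta S_\infty$, and let $R_t=\Gamma_{t,\infty}$ be the time remaining on the clock. By (5), $\lambda_{\max}(A_t)$ is at most about $2-g+C\varepsilon^2R_t$. A large gap $g$ would therefore make a long final stretch of the trajectory stable. The oscillation would die out before using up that stretch of the clock.

With a cubic term, (4) places $V_t$ below an affine function of $R_t$, up to an exponentially decaying error. Since $V_t$ is a squared amplitude, this barrier is a parabola.

## 4 Convergence on EoS for Deep Networks

The next two theorems make no assumption about the trajectory. Their constants may also depend on the data and on the fixed features of the architecture.

### 4.1 Weight-Normalized Networks of Any Width

Split the weights into blocks $W_1,\dots,W_L$ and write $\widehat W=(W_l/\|W_l\|)_l$, viewing each block as a vector. Let $G(x;\widehat W)$ be analytic in $\widehat W$ near the product of unit spheres. This allows convolutions, residual connections, softmax attention, and activations such as tanh, GELU or softplus.

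Fix any reference directions $\widehat W^*$ and a feature map $\phi$. With trainable parameters $\theta=(W_1,\dots,W_L,v)$, define
$$f(x;\theta)=\rho\big[G(x;\widehat W)-G(x;\widehat W^*)\big]+\langle v,\phi(x)\rangle . \tag{6}$$
Let $\Phi$ have rows $\phi(x_i)$. Assume $\Phi\Phi^\top\succ0$, and put $S_\Phi=\lambda_{\max}(\Phi\Phi^\top)/N$. The shortcut may be weaker than the deep part by any fixed factor.

**Theorem 4.1.** *Assume Condition 2.1 and $\eta_2<2/S_\Phi$. Let $\rho$ be sufficiently large and put $\varepsilon=1/\rho$. For every $\eta\in[\eta_1,\eta_2]$ and every $\theta_0$ within distance $1$ of $(\rho\widehat W^*,0)$, training on (6) converges to zero loss, with $\sum_t\mathcal L(\theta_t)\le C\rho^2$.*

*For each such $\eta$ outside a countable set and almost every such $\theta_0$, we have $S_\infty\le2/\eta$, and conclusions (a)–(c) of Theorem 3.1 hold.*

The step-size range is optimal up to its endpoint, because every zero-loss point has sharpness at least $S_\Phi$. Above the threshold, (b) shows that the parameters move a distance of order at least $\rho$, their initial size. The proof is in Appendix B.

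### 4.2 Tanh Networks from Random Initialization

We now remove the normalization, the centering and the shortcut. Let $\sigma=\tanh$ and
$$z^1=\frac{W^1x}{\sqrt d},\qquad z^{l+1}=\frac{W^{l+1}\sigma(z^l)}{\sqrt m}\quad(1\le l<L),\qquad f(x)=\frac{\langle a,\sigma(z^L)\rangle}{\sqrt n}. \tag{7}$$
The first $L-1$ hidden layers have width $m$, and the last has width $n$. All initial entries are independent. Those of $W^l$ are $\mathcal N(0,\tau^2)$ and those of $a$ are uniform on $[-\alpha,\alpha]$, for arbitrary fixed $\tau,\alpha>0$.

The inputs $x_i\in\mathbb R^d$ are nonzero and pairwise non-parallel. If $L=1$, we require them to be linearly independent, and $m$ plays no role. The labels are arbitrary.

**Theorem 4.2.** *Assume Condition 2.1 and $\eta_2<2$, and fix $\beta>0$. There are $n_0$ and $m_0(\cdot)$ such that, for $n\ge n_0$ and $m\ge m_0(n)$, the following holds on an event of probability at least $1-\beta$. For every $\eta\in[\eta_1,\eta_2]$, training on (7) converges to zero loss, with $\sum_t\mathcal L(\theta_t)\le Cn$.*

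*For each such $\eta$ outside a countable set, almost surely on this event, $S_\infty\le2/\eta$ and conclusions (a)–(c) of Theorem 3.1 hold with $\varepsilon=n^{-1/2}$. In particular, for log-cosh loss and $\eta S_0\ge2+\delta$,*
$$\frac2\eta-\frac Cn\le S_\infty\le\frac2\eta .$$

The kernel of the hidden layers is proportional to $\alpha^2$. Thus the range $(2/S_0,2)$ spans arbitrarily many orders of magnitude as $\alpha$ grows.

The proof, in Appendix C, has two phases.

**Phase 1 (A finite clock).** The output layer loses squared norm at a rate of at least $c|u_t|^2$, up to a label term that telescopes. Hence $\Gamma=O(n)$.

**Phase 2 (An invertible kernel).** During that time the last hidden neurons can move by order one. Their drift contains the signed area swept out by $p_t$. The obvious bound on this area involves $1/\lambda$, which makes a direct bootstrap circular. A Sylvester equation bounds the area in the kernel's own metric, independently of $\lambda$. The inequality $|\sigma''|\le2\sigma'$ then shows that a constant fraction of the neurons stay unsaturated.

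Fubini's theorem, applied to the pair $(\eta,\theta_0)$, gives adaptivity.

**Corollary 4.1 (Sharpness Adaptivity).** *For almost every initialization in the ball of Theorem 4.1 or the event of Theorem 4.2, the bound $S_\infty\le2/\eta$ and conclusions (a)–(c) hold for almost every $\eta\in[\eta_1,\eta_2]$.*

## 5 Discussion and Conclusion

In these models, concentration follows from two facts. The oscillation stays bounded, and the kernel drifts slowly. Depth is not necessary, since Theorem 4.2 includes $L=1$. A local cubic term is not necessary either, since Huber loss is exactly quadratic near its minimum. A cubic term improves our bound on the gap from $\varepsilon$ to $\varepsilon^2$. For the product $xy$, rescaling to unit step size gives $\varepsilon=\eta$. So $\varepsilon^2$ is the same relative order as the gaps found by Zhu et al. (2023) and Song and Yun (2023).

The results have several limits.

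- They do not cover the unclipped square loss, for which the catapult can overshoot the threshold. In particular, they do not contain the theorem of Zhu et al.
- They do not cover ReLU, or unnormalized deep networks with equal widths. In Theorem 4.2 the lower layers stay close to their linearization.
- We do not quantify how large $\rho$, $n$ or $m$ must be.
- The sharpness approaches the threshold from a larger initial value. Progressive sharpening of the kernel is not addressed.

## A Proofs for Section 3

Within a single step we drop the index $t$ and mark time $t+1$ by a prime.

### A.1 Proof of Lemma 1

By (1), $\|\theta'-\theta\|\le C|u|$. Put $\tilde p=p-u$. Regularity gives
$$r'=A\tilde p+q,\qquad|q|\le C\varepsilon|u|^2,\qquad\|A'-A\|\le C\varepsilon|u|.$$
Therefore
$$\zeta=p'-\tilde p=(A')^{-1}\big(q-(A'-A)\tilde p\big). \tag{8}$$
Since $|u|\le|r|$, we get $|\zeta|\le C\varepsilon|u||r|$ and
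$$V'=\langle A\tilde p+q,\tilde p+\zeta\rangle=V-2\langle u,r\rangle+u^\top Au+O(\varepsilon|u||r|^2). \tag{9}$$

By (2), we can choose $b_0\ge|r_0|$ so that $|r|\ge b_0$ implies $2\langle u,r\rangle-u^\top Au\ge1$. Let $b_1$ be a constant bounding $|r'-r|$, and put $V^*=(b_0+b_1)^2/(h\lambda)$.

We show by induction that $V_t\le V^*$. If $|r|\le b_0$, then $|r'|\le b_0+b_1$, so $V'\le V^*$. Otherwise, $V\le V^*$ bounds $|r|$, and (9) gives $V'\le V-1+C\varepsilon\le V$. Thus $|r_t|\le C$, and (2) gives $|r_t|\le C|u_t|$. This proves (3) and (4).

Summing (3) bounds the first term of (5). For the second, let $\bar\theta=\theta-hJ^\top p$. Then
$$\bar\theta'-\bar\theta=-hJ^\top\zeta-h(J'-J)^\top p'=O(\varepsilon|u|^2),$$
while $\|\bar\theta-\theta\|\le C|u|$. The third term follows from the second, because $J$ is bounded and $\Lambda\varepsilon$-Lipschitz on $\Omega$. ∎

### A.2 Proof of Theorem 3.1

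Since $\Gamma_{0,\infty}<\infty$, we have $u_t\to0$ and $r_t\to0$. By (5) the iterates are Cauchy, so they converge to a zero-loss point of $\Omega$.

Put $g=2-\lambda_{\max}(A_\infty)=2-\eta S_\infty\in[0,2]$ and $R_t=\Gamma_{t,\infty}$. By (5),
$$\|A_t-A_\infty\|\le C\varepsilon|u_t|+C\varepsilon^2R_t. \tag{10}$$
Substituting in (4) gives
$$V_{t+1}-V_t\le-2\big(\langle u_t,r_t\rangle-|u_t|^2\big)+\big(-g+C\varepsilon|u_t|+C\varepsilon^2R_t\big)|u_t|^2. \tag{11}$$
The first term is nonpositive by (2).

**(a)** If $R_0\le1/\varepsilon$, then (10) gives $|S_\infty-S_0|\le C\varepsilon$. Together with $S_\infty\le2/\eta$, this proves (a).

Suppose $R_0>1/\varepsilon$. Let $s$ be the last time with $R_s>1/\varepsilon$, so $R_s\le1/\varepsilon+C$. Summing (11) from $s$ onward yields $-V_s\le(-g+C\varepsilon)R_s$. Hence $g\le C\varepsilon$.

It remains to show that $\eta S_0\ge2-C\varepsilon$ in this case. Let $t$ be the first time with $\Gamma_{0,t}>1/\varepsilon$. For $k<t$, (5) gives $\|A_k-A_0\|\le C\varepsilon$. Summing (4) then yields $-V_0\le(\eta S_0-2+C\varepsilon)\Gamma_{0,t}$, which is the required bound.

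**(b)** Here $\|A_0-A_\infty\|\ge\delta$. The Lipschitz bound on $J$ gives $\|\theta_\infty-\theta_0\|\ge c/\varepsilon$, and (10) gives $R_0\ge c/\varepsilon^2$. Since the residuals are bounded, $\mathcal L(\theta_t)$ is comparable to $|u_t|^2$.

**(c)** The cubic term gives
$$\langle u,r\rangle-|u|^2\ge c_1\sum_iu_i^4\ge(c_1/N)|u|^4.$$
In (11), use $C\varepsilon|u|\le(c_1/N)|u|^2+C'\varepsilon^2$. Choose a constant $\kappa>0$ with $\kappa V_t\le(c_1/N)|u_t|^2$ and $\kappa|u_t|^2\le1$ for all $t$. For some $0<D\le C\varepsilon^2$ we obtain
$$V_{t+1}-V_t\le(-\kappa V_t-g+D+DR_t)|u_t|^2 .$$
Define the height above the parabola by
$$Y_t=V_t-\frac D\kappa R_t+\frac{g-D-D/\kappa}{\kappa}.$$
Since $R_t-R_{t+1}=|u_t|^2$, we have $Y_{t+1}\le(1-\kappa|u_t|^2)Y_t$. Also $Y_0\le C$. Letting $t\to\infty$ gives
$$\frac{g-D-D/\kappa}{\kappa}\le Ce^{-\kappa R_0}.$$
By (b), $R_0\ge c/\varepsilon^2$, so $g\le C\varepsilon^2$. ∎

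### A.3 Proof of Lemma 2

At each point the update map $\mathcal T$ agrees with one of countably many analytic maps $\mathrm{id}-\eta H$, each defined on a connected open set, with $H$ independent of $\eta$. Fix a point in each such set. There, $\det(I-\eta DH)$ is a nonzero polynomial in $\eta$. Exclude all roots of these polynomials. Each analytic map is then a local diffeomorphism off a null set. Consequently, preimages of null sets under $\mathcal T$ are null.

Let $\theta^*$ be a zero-loss point of sharpness greater than $2/\eta$. Near it $\mathcal T$ is $C^1$, and $D\mathcal T(\theta^*)$ is symmetric. Let $E^u\ne0$ be the span of its eigenvectors with eigenvalues of modulus greater than $1$, and let $\mu>1$ be the least such modulus. Take a closed ball around $\theta^*$ on which $\mathcal T-D\mathcal T(\theta^*)$ is $\nu$-Lipschitz, with $\nu=(\mu-1)/5$.

Split the difference of two points of the ball as $w^u+w^c$, with $w^u\in E^u$ and $w^c\perp E^u$. If $|w^c|\le|w^u|$, then after one step the two components have norms at least $(\mu-2\nu)|w^u|$ and at most $(1+2\nu)|w^u|$, respectively. So the inequality persists and $|w^u|$ grows geometrically.

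The closed set of points that stay in the ball forever therefore meets each translate of $E^u$ at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all the points $\theta^*$. Taking preimages under all iterates of $\mathcal T$ finishes the proof. ∎

## B Proof of Theorem 4.1

Where all $\|W_l\|\ge\rho/4$, compactness of the spheres gives
$$\|D_{W_l}f\|\le C\rho/\|W_l\|,\qquad\|D^2f\|\le C/\rho.$$
Also $JJ^\top\succeq\Phi\Phi^\top\succ0$.

It follows that $\Omega=\{\|W_l\|\ge\rho/2\text{ for all }l\}$ is regular with $\varepsilon=1/\rho$. For two points within distance $\rho/4$, integrate along the segment. For more distant points, use that $J$ is bounded and that the nonlinear part of $f$ is $O(\rho)$. The output vanishes at $(\rho\widehat W^*,0)$, so $|r_0|\le C$.

By scale invariance, each update $\Delta W_l$ is orthogonal to $W_l$. Hence
$$\|W_l'\|^2=\|W_l\|^2+\|\Delta W_l\|^2,$$
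and the iterates never leave $\Omega$. Since $\|\Delta W_l\|\le C\rho|u|/\|W_l\|$, we also have $\|W_l'\|^4-\|W_l\|^4\le C\rho^2|u|^2$. Therefore
$$\sum_{t<T}\|\Delta W_{l,t}\|^2=\|W_{l,T}\|^2-\|W_{l,0}\|^2\le\big(\|W_{l,T}\|^4-\|W_{l,0}\|^4\big)^{1/2}\le C\rho\,\Gamma_{0,T}^{1/2}.$$

By (1),
$$u^\top Au=\|\theta'-\theta\|^2/h\le\eta_2S_\Phi|u|^2+h^{-1}\sum_l\|\Delta W_l\|^2.$$
Summing (4) and using $\langle u,r\rangle\ge|u|^2$ gives
$$(2-\eta_2S_\Phi-C\varepsilon)\,\Gamma_{0,T}\le V_0+C\rho\,\Gamma_{0,T}^{1/2}.$$
So $\Gamma_{0,\infty}\le C\rho^2$. Theorem 3.1 and Lemma 2 now apply. ∎

## C Proof of Theorem 4.2

Put $\varepsilon=n^{-1/2}$. Let $W$ collect all hidden weights. Let $z_j\in\mathbb R^N$ list the preactivations of the $j$-th neuron of the last hidden layer on the $N$ inputs. Write $z=(z_j)_j$, $Z=D_Wz$ and $\xi_j=(a_j,z_j)$. Let $\iota(a,z)=(-a,z)$, and let $\operatorname{avg}$ denote $\frac1n\sum_j$.

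The kernel lower bound $\lambda$ is chosen at the end of the proof. **Constants marked with a star do not depend on $\lambda$.** Unmarked constants may. The notation $o(1)$ refers to $n\to\infty$ with $\lambda$ fixed, uniformly in $j$, $t$ and $\eta$.

### C.1 The Initialization

We use three standard facts. Fix $n$ and let $m\to\infty$.

1. The vectors $z_1,\dots,z_n$ converge jointly in law to i.i.d. centered Gaussians, whose covariance does not depend on $n$ (Matthews et al., 2018).
2. At initialization, $ZZ^\top\to I_n\otimes\Theta$ in probability, for a deterministic matrix $\Theta$ independent of $n$ (Jacot et al., 2018; Yang, 2020). It dominates the limiting Gram matrix of the preceding layer's features. That matrix is positive definite for analytic non-polynomial activations and nonzero, pairwise non-parallel inputs (Du et al., 2019).
3. On every ball of fixed radius around $W_0$, $\sup\|D_W^2z\|\to0$ in probability (Liu et al., 2020).

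For $L=1$ these hold exactly, with $\Theta_{ik}=\langle x_i,x_k\rangle/d$. Put $\vartheta=\lambda_{\min}(\Theta)>0$.

For large $n$ and $m\ge m_0(n)$, the following hold with probability at least $1-\beta$:
$$\|ZZ^\top-I_n\otimes\Theta\|\le\varepsilon^4,\quad\|D^2_Wz\|\le\varepsilon^4\qquad\text{whenever }\|W-W_0\|\le n, \tag{12}$$
$$|r_0|\le C_*,\qquad\operatorname{avg}|z_{j,0}|\le C_*,\qquad|\mathcal I|\ge n/3,\quad\text{where }\mathcal I=\{j:|a_{j,0}|>\alpha/2\}. \tag{13}$$
On the same event there is a permutation $\pi$ for which
$$d_t:=\operatorname{avg}|\xi_{j,t}-\iota\xi_{\pi(j),t}|\qquad\text{satisfies}\qquad d_0=o(1). \tag{14}$$

Indeed, (12) follows from facts 2 and 3. For i.i.d. neurons, (13) follows from Chebyshev's inequality and the law of large numbers. Their empirical measure converges in Wasserstein-1 distance to an $\iota$-invariant law. An optimal coupling of this empirical measure with its reflection can be taken to be a permutation, which gives (14). Written with strict inequalities, these conditions are open, so fact 1 transfers them to large $m$.

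### C.2 The Induction

Let $F(a,z)=a\sigma(z)\in\mathbb R^N$, $M=\operatorname{diag}(1,\Theta)$ and $D_z=\operatorname{diag}\sigma'(z)$. Define $X=M\,DF^\top$ and $k=DF\,M\,DF^\top$. Explicitly,
$$X(\xi)v=\big(\langle v,\sigma(z)\rangle,\ a\Theta D_zv\big),\qquad k(\xi)=\sigma(z)\sigma(z)^\top+a^2D_z\Theta D_z .$$
These functions and their derivatives are bounded on $\{|a|\le2\alpha\}$.

The output is $\mathbf F(\xi)=\varepsilon\sum_jF(\xi_j)$. Let $\mathbf M$ act as the identity on $a$ and as $ZZ^\top$ on $z$. Let $\mathbf M^\circ$ act as $M$ on each neuron. Then
$$JJ^\top=D\mathbf F\,\mathbf M\,D\mathbf F^\top,\qquad D\mathbf F\,\mathbf M^\circ D\mathbf F^\top=\operatorname{avg}k(\xi_j).$$

Consider the convex set $\Omega_0=\{\|a\|_\infty\le2\alpha,\ \|W-W_0\|\le n\}$. The Hessian of $\mathbf F$ is block diagonal with norm $O(\varepsilon)$. So (12) gives $\|J\|\le C_*$ and $\|D^2f\|\le C_*\varepsilon$ on $\Omega_0$. It also gives $\mathbf M\succeq\frac12\mathbf M^\circ$, and hence
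$$JJ^\top\succeq\tfrac12\operatorname{avg}\big(\sigma(z_j)\sigma(z_j)^\top+\vartheta a_j^2D_{z_j}^2\big). \tag{15}$$
Thus $\Omega=\Omega_0\cap\{JJ^\top\succeq\lambda I\}$ is regular, with $\Lambda=C_*$.

Assume $\theta_0,\dots,\theta_T\in\Omega$, so that Lemma 1 applies up to time $T$. We show that $\theta_{T+1}\in\Omega$.

**Step 1: the clock.** We have $a_j'-a_j=-h\varepsilon\langle u,\sigma(z_j)\rangle$ and $|\sigma(z_j)|^2\le N$. Therefore
$$\|a'\|^2-\|a\|^2\le-2h\langle u,r+y\rangle+h\eta|u|^2\le-h(2-\eta)\langle u,r\rangle-2h\langle u,y\rangle.$$
Sum over time and apply (5) to the label term:
$$h(2-\eta)\sum_{t<T}\langle u_t,r_t\rangle\le\alpha^2n+C+C\varepsilon\Gamma_{0,T}.$$
By (2), the last term can be absorbed on the left. For large $n$ this gives
$$\Gamma_{0,T}\le\sum_{t<T}\langle u_t,r_t\rangle\le C_*n. \tag{16}$$

**Step 2: the drift of one neuron.** By (12), the full vector $\xi=(\xi_j)_j$ satisfies
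$$\xi'-\xi=-h\mathbf M\,D\mathbf F^\top u+O(\varepsilon^4|u|^2).$$
Write the $j$-th block of $\mathbf M\,D\mathbf F^\top$ as $\varepsilon X_j$. Again by (12), $X_j-X(\xi_j)$ has norm $O(\varepsilon^3)$ and changes by $O(\varepsilon^3|u|)$ per step. In particular,
$$\xi_j'-\xi_j=-h\varepsilon X(\xi_j)u+O(\varepsilon^4|u|). \tag{17}$$

Set $\bar\xi_j=\xi_j-h\varepsilon X_jp$, so that $|\bar\xi_j-\xi_j|\le C\varepsilon$. By (3),
$$\bar\xi_j'-\bar\xi_j=-h\varepsilon X_j\zeta-h\varepsilon(X_j'-X_j)p'+O(\varepsilon^4|u|^2).$$
Expanding $X_j'-X_j$ with (17) gives
$$\bar\xi_j'-\bar\xi_j=h^2\varepsilon^2\,\mathcal B(\xi_j)[\tilde pu^\top]+O(\varepsilon|\zeta|+\varepsilon^3|u|^2). \tag{18}$$
Here $\mathcal B(\xi)$ is the linear map on $N\times N$ matrices defined by $\mathcal B(\xi)[vw^\top]=D(Xv)(\xi)[X(\xi)w]$. Its components are
$$\mathcal B^a[Q]=a\langle Q,D_z\Theta D_z\rangle,\qquad\mathcal B^z[Q]=\Theta b,$$
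$$b_i=\sigma'(z_i)\,(Q\sigma(z))_i+a^2\sigma''(z_i)\sum_kQ_{ik}\Theta_{ik}\sigma'(z_k). \tag{19}$$
In (19), $z_i$ is the $i$-th coordinate of a single neuron's vector. Note that $\mathcal B(\iota\xi)=\iota\mathcal B(\xi)$.

**Step 3: sign symmetry makes $\zeta$ negligible.** Taylor expansion with (12) and (17) gives, for the quantities in (8),
$$q=\tfrac12h^2\varepsilon\operatorname{avg}D^2F(\xi_j)[X(\xi_j)u,X(\xi_j)u]+O(\varepsilon^2|u|^2),$$
$$A'-A=-h^2\varepsilon\operatorname{avg}Dk(\xi_j)[X(\xi_j)u]+O(\varepsilon^2|u|).$$
Both averaged functions are odd in $a$. Any Lipschitz function $H$ that is odd in $a$ satisfies
$$|\operatorname{avg}H(\xi_j)|=\tfrac12\big|\operatorname{avg}\big(H(\xi_j)-H(\iota\xi_{\pi(j)})\big)\big|\le\tfrac12\operatorname{Lip}(H)\,d_t.$$
So (8) yields $|\zeta_t|\le C\varepsilon(d_t+\varepsilon)|u_t|^2$.

Define $\bar d_t$ as in (14) with $\bar\xi$ in place of $\xi$. Then $|\bar d_t-d_t|\le C\varepsilon$. By (18) and the equivariance of $\mathcal B$,
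$$\bar d_{t+1}+\varepsilon\le(1+C\varepsilon^2|u_t|^2)(\bar d_t+\varepsilon).$$
With (16), this gives $d_t\le C(d_0+\varepsilon)=o(1)$. Summing (18), we obtain for $t\le T$
$$\xi_{j,t}=\xi_{j,0}+h^2\varepsilon^2\sum_{s<t}\mathcal B(\xi_{j,s})[\tilde p_su_s^\top]+o(1). \tag{20}$$

**Step 4: bounding the area independently of $\lambda$.** Let $\mathcal S_A(P)=AP+PA$, which is invertible because $A\succ0$. For $P=\tilde pu^\top$ we have
$$AP=ru^\top-Auu^\top,\qquad P+P^\top+uu^\top=pp^\top-\tilde p\tilde p^\top .$$
Multiplying the second identity by $A$ on the right and using the first gives
$$\mathcal S_A(P)=ru^\top-ur^\top-Auu^\top+(pp^\top-\tilde p\tilde p^\top)A. \tag{21}$$

The last term telescopes. To see this, let $\mathcal U_s(Y)=\mathcal B(\xi_{j,s})[\mathcal S_{A_s}^{-1}(YA_s)]$. These linear maps are bounded and change by $O(\varepsilon|u_s|)$ per step. Also $\tilde p_s\tilde p_s^\top=p_{s+1}p_{s+1}^\top+O(\varepsilon|u_s|^3)$. Summation by parts gives
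$$\sum_{s<t}\mathcal U_s(p_sp_s^\top-\tilde p_s\tilde p_s^\top)=O(1+\varepsilon\Gamma_{0,T})=O(1/\varepsilon).$$
This contributes $O(\varepsilon)$ to (20). Hence
$$\xi_{j,t}=\xi_{j,0}+h^2\varepsilon^2\sum_{s<t}\mathcal B(\xi_{j,s})[Q_s]+o(1),\qquad Q=\mathcal S_A^{-1}(ru^\top-ur^\top-Auu^\top). \tag{22}$$

The matrix $Q$ has two properties:
$$Q+Q^\top=-uu^\top,\qquad\|A^{1/2}QA^{1/2}\|\le|r||u|+\tfrac12\|A\||u|^2\le C_*\langle u,r\rangle. \tag{23}$$
For the first, add the equation defining $Q$ to its transpose. For the second, work in an eigenbasis of $A$ with eigenvalues $\mu_i$. The map $Y\mapsto A^{1/2}\mathcal S_A^{-1}(Y)A^{1/2}$ multiplies entry $(i,k)$ by $\sqrt{\mu_i\mu_k}/(\mu_i+\mu_k)\le\frac12$. Now take Frobenius norms and use (2).

**Step 5: the output weights.** By (19), (22) and the first part of (23),
$$a_{j,t}=a_{j,0}-\sum_{s<t}\gamma_{j,s}a_{j,s}+o(1),\qquad\gamma_{j,s}=\tfrac12h^2\varepsilon^2u_s^\top D_{z_{j,s}}\Theta D_{z_{j,s}}u_s .$$
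Here $0\le\gamma_{j,s}\le\frac12$, and $\sum_s\gamma_{j,s}\le C_*$ by (16). Solving this linear recursion gives
$$a_{j,t}=a_{j,0}\prod_{s<t}(1-\gamma_{j,s})+o(1),$$
where the product lies in $[e^{-2C_*},1]$. So for large $n$ and all $t\le T$,
$$|a_{j,t}|\le3\alpha/2\quad\text{for all }j,\qquad|a_{j,t}|\ge a_*>0\quad\text{for }j\in\mathcal I. \tag{24}$$

**Step 6: the preactivations.** Let $e_i$ be the standard basis of $\mathbb R^N$. At each time define
$$\omega_j^2=|A^{-1/2}\sigma(z_j)|^2+\sum_ia_j^2\,\sigma'(z_{ji})^2\,|A^{-1/2}e_i|^2 .$$
By (15),
$$\operatorname{avg}\omega_j^2=\operatorname{tr}\Big(A^{-1}\operatorname{avg}\big(\sigma(z_j)\sigma(z_j)^\top+a_j^2D_{z_j}^2\big)\Big)\le\frac{2N}{h\min\{1,\vartheta\}}\le C_*.$$

For any vectors $v,w$, (23) gives $|v^\top Qw|\le C_*\langle u,r\rangle\,|A^{-1/2}v|\,|A^{-1/2}w|$. Apply this to the two terms of $b_i$ in (19). The first is at most $C_*\langle u,r\rangle\,\omega_j^2/|a_j|$ in absolute value. Since $|\sigma''|\le2\sigma'$, the second is at most $C_*\langle u,r\rangle\,\omega_j^2$. By (24),
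$$|\mathcal B^z(\xi_j)[Q]|\le C_*\langle u,r\rangle\,\omega_j^2\qquad\text{for }j\in\mathcal I.$$
Combining this with (13), (16) and (22) gives, for large $n$,
$$\frac1n\sum_{j\in\mathcal I}|z_{j,T}|\le Z_*$$
for a constant $Z_*$ independent of $\lambda$.

At most $n/6$ neurons of $\mathcal I$ can have $|z_{j,T}|>6Z_*$. So at least $n/6$ have $|z_{j,T}|\le6Z_*$. By (15) and (24),
$$J_TJ_T^\top\succeq\frac{\vartheta}{12}\,a_*^2\,\sigma'(6Z_*)^2\,I. \tag{25}$$

**Step 7: closing the induction.** The coefficient in (25) does not depend on $\lambda$. Define $\lambda$ to be half of it, and then take $n$ large. We may assume $a_*\le\alpha/2$ and that $Z_*$ is at least the constant in (13). Then (25) holds at time $0$ directly, so $\theta_0\in\Omega$.

At time $T$ we have $J_TJ_T^\top\succeq2\lambda I$ and $\|a_T\|_\infty\le3\alpha/2$. By (5) and (16), $\|W_T-W_0\|\le C\sqrt n\le n/2$. One more step changes each $a_j$ by $O(\varepsilon)$ and $W$ by $O(1)$, so $\theta_{T+1}\in\Omega_0$. It changes $JJ^\top$ by $O(\varepsilon)$, so $\theta_{T+1}\in\Omega$.

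All iterates therefore lie in the regular region $\Omega$, and (16) gives $\Gamma_{0,\infty}\le Cn$. The initial law is absolutely continuous. Theorem 3.1 and Lemma 2 complete the proof. ∎
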